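# INERTIA YIELDS STRONG CONVERGENCE FOR SPLIT GENERALIZED MIXED EQUILIBRIUM PROBLEMS WITH MONOTONE POLYNOMIAL DATA

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider solvable split generalized mixed equilibrium problems in Hilbert spaces. The bifunctions and operators are polynomial and monotone on the whole space, and the functions and constraints are given by finitely many convex polynomials. We prove that Ye's weakly convergent algorithm converges in norm once its Mann step is replaced by the inertial step of the fast Krasnosel'skiĭ–Mann method. Operators that are not inverse-strongly monotone are treated implicitly. No fixed anchor, compactness, symmetry, potential, error bound or constraint qualification is needed. Without inertia, no nondecreasing sequence of resolvent parameters guarantees norm convergence to a solution, even for linear-quadratic data on a half-space. For a single problem in this class, the proximal point method always converges in norm to a solution if and only if its parameters satisfy $\sum r_n=\infty$ and $r_1+\dots+r_n=O(\max_{i\le n}r_i)$.

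**Keywords** split generalized mixed equilibrium problem; strong convergence; inertial method; proximal point method; nonnegative rank

**2020 Mathematics Subject Classification** 47H05; 47H09; 47J25; 65K15

## 1 Introduction and Preliminaries

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H_1$. Given a bifunction $f$, a function $\varphi$ and an operator $B$, write $GMEP(f,\varphi,B)$ for the set of $x\in C$ such that

$$f(x,y)+\varphi(y)-\varphi(x)+\langle Bx,y-x\rangle\ge0\quad\text{for all }y\in C.\tag{1.1}$$

Let $(g,\psi,S,K)$ be data of the same kind on a Hilbert space $H_2$, and let $A:H_1\to H_2$ be bounded and linear. Following He [2], Ye [1] introduced the split generalized mixed equilibrium problem (SGMEP), whose solution set is

$$\Omega=\{x\in GMEP(f,\varphi,B):Ax\in GMEP(g,\psi,S)\}.$$

For $r>0$, let $T_{1,r}x$ be the point $u\in C$ satisfying

$$f(u,y)+\varphi(y)-\varphi(u)+\langle Bx,y-u\rangle+\tfrac1r\langle y-u,u-x\rangle\ge0\quad\text{for all }y\in C,\tag{1.2}$$

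and define $T_{2,r}$ on $H_2$ in the same way. With a variable parameter $r_n$, the first algorithm of [1] reads

$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)V_{r_n}x_n,\qquad V_r=P_C\big(I+\mu A^*(T_{2,r}-I)A\big)T_{1,r}.\tag{1.3}$$

Ye proves weak convergence for suitable constant parameters. To obtain strong convergence, Ye uses the shrinking projection method [3], which projects a fixed anchor onto a set with more and more constraints. Halpern's method [4] also keeps a fixed anchor.

For general data, the usual methods without an anchor converge only weakly. This is known for averaged iterations [5], the proximal point method [6], alternating projections [7], Douglas–Rachford splitting [8,9] and FISTA [10]. Apart from compactness or regularity assumptions, positive results require special structure, such as symmetry [11,12], a lattice cone with one linear equation [13], or a quadratic objective with affine constraints [14]. Borwein, Sims and Tam [13] ask which realistic problems have norm convergent iterations.

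The two examples in [1] have polynomial data. They suggest the following class, in which monotonicity and convexity are required on the whole space. A polynomial is a finite sum of maps $x\mapsto L_j(x,\dots,x)$, where each $L_j$ is bounded and multilinear. We call $(f,\varphi,B,C)$ *monotone polynomial data* on $H$ if:

(P1) $f$ is a polynomial on $H\times H$, and for all $x,y\in H$ we have $f(x,x)=0$, $f(x,y)+f(y,x)\le0$, and $f(x,\cdot)$ is convex;

(P2) $\varphi$ is the maximum of finitely many convex polynomials, and $C=\{x:c_1(x)\le0,\dots,c_l(x)\le0\}\ne\emptyset$ with convex polynomials $c_i$;

(P3) $B:H\to H$ is a monotone polynomial map.

**Example 1.1** The set $C$ may be any nonempty finite intersection of half-spaces, balls, ellipsoids and closed affine subspaces. It need not have an interior point.

**Example 1.2** Let $\mathcal L(x',x'')=P(x')+\langle Dx',x''\rangle-Q(x'')$, where $P,Q$ are convex polynomials and $D$ is any bounded linear operator. The bifunction $f(x,y)=\mathcal L(y',x'')-\mathcal L(x',y'')$ of this zero-sum game satisfies (P1).

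We prove three theorems about this class, always for problems that have a solution.

1. An inertial version of (1.3) converges strongly (Theorem 3.1 and Corollary 3.1). The restriction to finitely many constraints cannot be dropped (Example 3.1).
2. Algorithm (1.3) itself can fail to converge strongly, for any nondecreasing $\{r_n\}$ and any weights with $\sum(1-\alpha_n)=\infty$ (Theorem 3.2).
3. For the single problem (1.1), we find all parameter sequences for which the proximal point method always converges strongly to a solution (Theorem 3.3). Geometric growth suffices and polynomial growth does not. For weak convergence, $\sum r_n^2=\infty$ is enough [18].

**Remark** The inertial step is not new. Iterations of this form, their weak convergence and their residual estimates appear in [15–17], and the energy estimate below is a variant of those arguments. The contribution here is norm convergence, which rests on Lemmas 2.2–2.4. The use of nonnegative factorizations is suggested by Yannakakis's work on slack matrices [19]. Quasi-metrics built from convex functions occur in Monge–Ampère theory [20]. Our counterexamples use the idea of a slow motion through infinitely many orthogonal directions, as in [5,7,22].

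## 2 Preliminaries

We write $X\asymp Y$ if $X$ and $Y$ bound each other up to positive constants that do not depend on the variable points or indices. For standard facts on monotone operators, see [21].

Assume (P1) and (P2). Put $Fx=\nabla_yf(x,y)|_{y=x}$ and $h=\varphi+\iota_C$, where $\iota_C$ is the indicator function. Since $\langle Fx,y-x\rangle\le f(x,y)$, the polynomial map $F$ is monotone. Hence $F+\partial h$ is maximal monotone. Inequalities (1.1) and (1.2) each say that a convex function of $y$ attains its minimum at a given point. Therefore

$$T_{1,r}=(I+r(F+\partial h))^{-1}(I-rB),\qquad Fix(T_{1,r})=(F+B+\partial h)^{-1}(0)=GMEP(f,\varphi,B).\tag{2.1}$$

A *kernel* on a set $X$ is a symmetric function $k:X\times X\to[0,\infty)$.

**Definition 2.1** Let $m\ge0$ and $\kappa\ge1$. A kernel $k$ has *type* $(m,\kappa)$ if, for every $p\in X$ and every finite $Y\subset X$, there are maps $b,v:Y\to\mathbb R^m_+$ such that for all $x,y\in Y$,

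$$\begin{aligned}k(x,y)&\le\kappa\big(\langle b(x),v(y)\rangle+k(x,p)+k(y,p)\big),\\ \langle b(x),v(y)\rangle&\le\kappa\big(k(x,y)+k(x,p)+k(y,p)\big).\end{aligned}\tag{2.2}$$

It has *finite type* if this holds for some $(m,\kappa)$. A monotone operator $M$ has finite type if the kernel

$$k_M((x,\xi),(y,\eta))=\langle\xi-\eta,x-y\rangle$$

on its graph does.

For instance, $\|G(x)-G(y)\|^2$ has type $(0,2)$ for every map $G$ into a Hilbert space.

**Lemma 2.1** *Finite type is preserved by finite sums and by passing to a kernel $k'\asymp k$. Type $(m,\kappa)$ is preserved by substitutions $k(G(x),G(y))$ and by finite-valued pointwise limits.*

**Proof** For sums, concatenate the vectors $b$ and $v$. Comparison and substitution are immediate. For limits, fix $Y$ and $p$. By (2.2), the $m$ nonnegative matrices $(b^i(x)v^i(y))_{x,y\in Y}$ remain bounded. Along a subsequence they converge to nonnegative matrices of rank at most one. Each limit is again a product of two nonnegative vectors. ∎

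**Lemma 2.2** *Every monotone polynomial map $F$ has finite type. Under* (P2), *the operators $\partial h$ and $F+\partial h$ have finite type as well.*

**Proof** On real polynomials $\pi$ of a given bounded degree, the norms

$$\int_{-1}^0|\pi|,\qquad\int_0^1|\pi|,\qquad\int_0^1(1-t)|\pi|$$

are equivalent. Apply this to $\pi(t)=\frac d{dt}\langle F(p+t(x-p)),x-p\rangle\ge0$. We obtain $k_F(2p-x,p)\le\kappa_0k_F(x,p)$, where $\kappa_0$ depends only on the degree.

Translate so that $p=0$ and $F(0)=0$. The cross terms cancel when we sum over signs, so

$$\sum_{\epsilon,\epsilon'=\pm1}k_F(\epsilon x,\epsilon'y)=2\sum_{\epsilon=\pm1}\big(k_F(\epsilon x,0)+k_F(\epsilon y,0)\big).$$

All terms are nonnegative. Thus, for all $x,y,p$,

$$k_F(x,y)\le2(1+\kappa_0)\big(k_F(x,p)+k_F(y,p)\big),\tag{2.3}$$

and $F$ has finite type with $m=0$.

For a convex polynomial $q$, put $D_q(y,x)=q(y)-q(x)-\langle\nabla q(x),y-x\rangle$. The same equivalence of norms gives

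$$D_q(y,x)\asymp k_{\nabla q}(x,y),\tag{2.4}$$

again with constants depending only on the degree.

Suppose first that $h=\max_{i\le m}q_i$ with convex polynomials $q_i$. Denote a point $(x,\xi)$ of the graph of $\partial h$ simply by $x$. Write $\xi=\sum_i\lambda^i(x)\nabla q_i(x)$, where $\lambda(x)$ is a probability vector supported on the indices with $q_i(x)=h(x)$. Then

$$\sigma(x,y):=h(y)-h(x)-\langle\xi,y-x\rangle=\sum_i\lambda^i(x)\big[h(y)-q_i(y)+D_{q_i}(y,x)\big],$$

and $k_{\partial h}(x,y)=\sigma(x,y)+\sigma(y,x)$. In particular,

$$\sum_i\lambda^i(x)D_{q_i}(p,x)\le k_{\partial h}(x,p).$$

Put $w^i(y)=h(y)-q_i(y)+D_{q_i}(y,p)\ge0$. By (2.3) and (2.4),

$$\sigma(x,y)\le\kappa\big(\langle\lambda(x),w(y)\rangle+k_{\partial h}(x,p)\big),\qquad\langle\lambda(x),w(y)\rangle\le\kappa\big(\sigma(x,y)+k_{\partial h}(x,p)\big).$$

Add the same inequalities with $x$ and $y$ interchanged. This gives (2.2) with $b=(\lambda,w)$ and $v=(w,\lambda)$. The resulting type $(2m,\kappa)$ depends only on $m$ and the degrees.

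For general $h=\varphi+\iota_C$, let $h_j=\varphi+j\max\{0,c_1,\dots,c_l\}$. Then $h_j\uparrow h$, and all the operators $\partial h_j$ have a common type. Given $\xi\in\partial h(x)$, let $x_j$ minimize $h_j+\frac12\|\cdot-x-\xi\|^2$, with minimum value $m_j$. The numbers $m_j$ increase and are bounded by the corresponding minimum for $h$, which is attained at $x$. Strong convexity gives

$$\tfrac12\|x_i-x_j\|^2\le m_i-m_j\qquad(i\ge j).$$

So $\{x_j\}$ converges. At its limit, each of the penalized objectives is at most $\sup_im_i$, and hence that limit is $x$. Thus the points $(x_j,x+\xi-x_j)$ of the graph of $\partial h_j$ converge to $(x,\xi)$. Lemma 2.1 now shows that $\partial h$, and then $F+\partial h$, has finite type. ∎

The next lemma is the main tool. It says that if squared distances along a sequence have a nonnegative factorization with boundedly many terms, then they are controlled by a sum of one-step quantities.

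**Lemma 2.3** *For $m\ge0$ and $\kappa\ge1$ there is a constant $\Gamma(m,\kappa)\ge1$ with the following property. Let $Z_0,\dots,Z_N\in H$, let $\varepsilon_n\ge\|Z_{n+1}-Z_n\|^2$, and let $b_n,v_n\in\mathbb R_+^m$. Put*

$$d(s,t)=\|Z_s-Z_t\|,\qquad E(s,t)=\sum_{s\le n<t}\varepsilon_n,\qquad\Lambda(s,t)=\sum_{s\le n<t}b_n.$$

*Suppose that for all $s<t$,*

$$\kappa^{-1}\big(d(s,t)^2+E(s,t)\big)\le\langle\Lambda(s,t),v_t\rangle+E(s,t)\le\kappa\big(d(s,t)^2+E(s,t)\big).\tag{2.5}$$

*Then $d(s,t)^2\le\Gamma(m,\kappa)E(s,t)$ for all $s<t$.*

**Proof** We use induction on $m$, starting with $\Gamma(0,\kappa)=\kappa$. Let $m\ge1$ and $\eta=1/(8m\kappa^2)$. Call an integer interval $[s,t]$ *$\lambda$-large* if $d(s,t)^2>\lambda E(s,t)$. Put $U_i([s,t])=\max_{s<n\le t}v_n^i$.

*Step 1. For each $\lambda\ge1$ there is $\lambda'\ge1$, depending only on $m,\kappa,\lambda$, such that for each $i$, every $\lambda'$-large interval $J$ contains a $\lambda$-large interval $J'$ with $U_i(J')\le\eta U_i(J)$.*

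Suppose that an interval $J$ contains no such $J'$, and fix $s<t$ in $J$. We claim that for each $a\in[s,t)$ there is $a'\in(a,t]$ with

$$v^i_{a'}\ge\eta v_t^i,\qquad d(a,a')^2\le4\lambda E(a,a').\tag{2.6}$$

If $[a,t]$ is not $\lambda$-large, take $a'=t$. Otherwise let $e$ be the least index for which $[a,e]$ is $\lambda$-large. For $a<n\le e$,

$$d(a,n)\le\sqrt{\lambda E(a,n-1)}+\sqrt{\varepsilon_{n-1}}\le2\sqrt{\lambda E(a,n)}.$$

Also $U_i([a,e])>\eta U_i(J)\ge\eta v_t^i$. So some $a'\in(a,e]$ satisfies (2.6).

By (2.5) and (2.6), $\eta v_t^i\Lambda^i(a,a')\le5\kappa\lambda E(a,a')$. Start at $s$, repeat the passage from $a$ to $a'$ until $t$ is reached, and add. This gives

$$\Lambda^i(s,t)v_t^i\le\kappa_1E(s,t),\qquad\kappa_1=5\kappa\lambda/\eta.$$

Hence (2.5) holds on $J$ with the $i$-th coordinate deleted and with constant $\kappa(1+\kappa_1)$. By induction, $J$ is not $\lambda'$-large for $\lambda'=\Gamma(m-1,\kappa(1+\kappa_1))$. This proves Step 1.

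Apply Step 1 to the coordinates one after another, on nested intervals. We obtain $\lambda_0=\lambda_0(m,\kappa)\ge1$ such that for every $\lambda_0$-large interval $[a,t]$ there is $n\in(a,t]$ with

$$v_n^i\le\eta U_i([a,t])\quad\text{for all }i.\tag{2.7}$$

*Step 2.* Fix $s<t$, and put $D=d(s,t)$ and $c=1/(8\kappa)$. We show that $c^2D^2\le\lambda_0E(s,t)$. We may assume $E(s,t)<c^2D^2$, so every step in $[s,t]$ has length at most $cD$.

Let $a\in[s,t]$ be the largest index with $d(a,t)\ge cD$. Then $a<t$ and $d(a,t)\le2cD$. For $a<n\le t$ we have $|d(s,n)-D|\le cD$ and $d(a,n)\le3cD$. Put $w=\Lambda(s,a)=\Lambda(s,n)-\Lambda(a,n)$. By (2.5),

$$\langle w,v_n\rangle\le\kappa\big((1+c)^2+c^2\big)D^2\le2\kappa D^2,$$

$$\langle w,v_n\rangle\ge\Big(\frac{(1-c)^2}\kappa-c^2-10\kappa c^2\Big)D^2\ge\frac{D^2}{2\kappa}.$$

The first inequality gives $w^iU_i([a,t])\le2\kappa D^2$ for every $i$. An index satisfying (2.7) would therefore have

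$$\langle w,v_n\rangle\le2m\eta\kappa D^2=\frac{D^2}{4\kappa},$$

which contradicts the second inequality. Thus $[a,t]$ is not $\lambda_0$-large, and $c^2D^2\le d(a,t)^2\le\lambda_0E(s,t)$. We may take $\Gamma(m,\kappa)=64\kappa^2\lambda_0$. ∎

**Lemma 2.4** *Let $M$ be a monotone operator of finite type with $0\in Mp$. Let $\xi_n\in Mx_n$, $\tau_n>0$ and $z_{n+1}=z_n-\tau_n\xi_n$. For integers $1=n_0<n_1<\cdots$, put $I_j=[n_j,n_{j+1})$ and*

$$W_j=\sum_{n\in I_j}\tau_n,\qquad\rho_j=\sum_{n\in I_j}\tau_n\|\xi_n\|+\max_{n\in I_j}\|x_n-z_n\|.$$

*Assume that*

(1) $\sum_n\tau_n\langle\xi_n,x_n-p\rangle<\infty$;

(2) $\sum_j\rho_j^2<\infty$;

(3) *there is a constant $c$ with $W_i\le c\,2^{i-j}W_j$ for all $i\le j$.*

*Then $\{x_n\}$ and $\{z_n\}$ converge strongly to the same point.*

**Proof** Put $Z_j=z_{n_j}$ and

$$\gamma_j=\sum_{n\in I_j}\tau_n\langle\xi_n,x_n-p\rangle,\qquad\bar\rho_j=\sum_{l\le j}2^{l-j}\rho_l,\qquad\varepsilon_j=\bar\rho_j^2+\gamma_j.$$

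By (1), (2) and Young's convolution inequality, $\sum\varepsilon_j<\infty$. For $n\in I_j$, the mutual distances of $x_n$, $Z_j$ and $Z_{j+1}$ are at most $\rho_j$. By Markov's inequality there is $\nu_j\in I_j$ with

$$W_j\|\xi_{\nu_j}\|\le3\rho_j,\qquad W_j\langle\xi_{\nu_j},x_{\nu_j}-p\rangle\le3\gamma_j.\tag{2.8}$$

We use the notation of Lemma 2.3. Fix $s\le j$, and put $t=j+1$, $\nu=\nu_j$ and

$$\Sigma(s,t)=\sum_{i=s}^j\sum_{n\in I_i}\tau_n\langle\xi_n-\xi_\nu,x_n-x_\nu\rangle.$$

With $\bar Z_i=(Z_i+Z_{i+1})/2$, telescoping gives

$$\begin{aligned}\tfrac12\big(\|Z_s-x_\nu\|^2-\|Z_t-x_\nu\|^2\big)&=\sum_{i=s}^j\sum_{n\in I_i}\tau_n\langle\xi_n,\bar Z_i-x_\nu\rangle\\&=\Sigma(s,t)+\sum_{i,n}\tau_n\langle\xi_n,\bar Z_i-x_n\rangle+\sum_{i,n}\tau_n\langle\xi_\nu,x_n-x_\nu\rangle.\end{aligned}$$

The first of the last two sums has absolute value at most $\sum_{i=s}^j\rho_i^2$. By (3) and (2.8), the second has absolute value at most

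$$\sum_{i\le j}3c\,2^{i-j}\rho_j\cdot2(\rho_i+\dots+\rho_j)\le12c\,\bar\rho_j^2.$$

Since $\|Z_t-x_\nu\|^2\le\varepsilon_j$, it follows that

$$d(s,t)^2+E(s,t)\asymp\Sigma(s,t)+E(s,t).\tag{2.9}$$

Fix $N$. Apply Definition 2.1 to the points $(x_n,\xi_n)$ with $n<n_N$, using the base point $(p,0)$. Denote the resulting vectors by $b(n)$ and $v(n)$, and put

$$b_i=\sum_{n\in I_i}\tau_nb(n),\qquad v_{j+1}=v(\nu_j).$$

Multiply (2.2) for the pair $(n,\nu)$ by $\tau_n$ and sum. By (3) and (2.8), the terms involving the base point add up to at most $\sum_{i=s}^j\gamma_i+6c\gamma_j$. Thus, for $s<t\le N$,

$$\Sigma(s,t)+E(s,t)\asymp\langle\Lambda(s,t),v_t\rangle+E(s,t).\tag{2.10}$$

The constants in (2.9) and (2.10) do not depend on $N$. Lemma 2.3 therefore gives $\|Z_s-Z_t\|^2\le\Gamma\sum_{j\ge s}\varepsilon_j$ for all $s<t$. So $\{Z_j\}$ is a Cauchy sequence, and the conclusion follows from $\rho_j\to0$. ∎

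## 3 Main Results

**Theorem 3.1** (Strong convergence theorem) *Let $(f,\varphi,B,C)$ and $(g,\psi,S,K)$ be monotone polynomial data on $H_1$ and $H_2$. Let $A:H_1\to H_2$ be bounded and linear, and suppose that $\Omega\ne\emptyset$. Assume that $B$ is $\alpha$-inverse-strongly monotone on $H_1$ and $S$ is $\beta$-inverse-strongly monotone on $H_2$. Choose*

$$0<r<2\min\{\alpha,\beta\},\qquad\mu>0,\quad\mu\|A\|^2\le1,\qquad1<\theta<a.$$

*Starting from any $x_1=y_0\in H_1$, define*

$$\begin{cases}u_n=T_{1,r}x_n,\\ w_n=T_{2,r}Au_n,\\ y_n=P_C\big(u_n+\mu A^*(w_n-Au_n)\big),\\ x_{n+1}=x_n+\dfrac\theta{n+a}(y_n-x_n)+\dfrac{n-1}{n+a}(y_n-y_{n-1}).\end{cases}\tag{3.1}$$

*Then $\{x_n\}$, $\{u_n\}$ and $\{y_n\}$ converge strongly to a point $x^*\in\Omega$, and $\{w_n\}$ converges strongly to $Ax^*$. Moreover, $\|x_n-y_n\|=O(1/n)$.*

**Proof** Write $T_i=T_{i,r}$, $U=I+\mu A^*(T_2-I)A$ and $V=P_CUT_1$, so that $y_n=Vx_n$.

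*Step 1. The map $V$ is nonexpansive, $Fix(V)=\Omega$, and $I-V$ has finite type.*

For any map $T$, put

$$\Delta_T(x,x')=\|x-x'\|^2-\|Tx-Tx'\|^2,\qquad e_T(x,x')=(I-T)x-(I-T)x'.$$

Let $u=T_1x$. By (2.1), $x-u=r(Bx+\zeta)$ with $\zeta\in(F+\partial h)u$. Use primes for the corresponding quantities at $x'$, and write $e=e_{T_1}(x,x')$. Then

$$\Delta_{T_1}(x,x')=\|e\|^2+2r\langle\zeta-\zeta',u-u'\rangle+2rk_B(x,x')-2r\langle Bx-Bx',e\rangle.$$

Since $\alpha\|Bx-Bx'\|^2\le k_B(x,x')$, the last term has absolute value at most

$$\sqrt{r/(2\alpha)}\,\big(\|e\|^2+2rk_B(x,x')\big).$$

As $r<2\alpha$, we get

$$\Delta_{T_1}(x,x')\asymp\|e\|^2+\langle\zeta-\zeta',u-u'\rangle+k_B(x,x').\tag{3.2}$$

By Lemmas 2.1 and 2.2, $\Delta_{T_1}$ is a kernel of finite type. The same argument applies to $T_2$ and $P_C$. Direct expansion gives

$$\begin{aligned}\Delta_U(x,x')&=\mu\Delta_{T_2}(Ax,Ax')+\mu\|(I-\mu AA^*)^{1/2}e_{T_2}(Ax,Ax')\|^2,\\ \Delta_V(x,x')&=\Delta_{T_1}(x,x')+\Delta_U(u,u')+\Delta_{P_C}(Uu,Uu'),\\ 2k_{I-V}&=\Delta_V+\|e_V\|^2.\end{aligned}\tag{3.3}$$

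So $V$ is nonexpansive and $I-V$ has finite type.

Clearly $\Omega\subset Fix(V)$. If $Vx=x$ and $p\in\Omega$, then $\Delta_V(x,p)=0$. By (3.2) and (3.3), this gives first $T_1x=x$ and then $T_2Ax=Ax$. Hence $x\in\Omega$.

*Step 2. An energy estimate.* This step uses only that $V$ is nonexpansive and has a fixed point $p$. Put

$$\xi_n=x_n-y_n,\qquad z_n=\frac{(n+a-1)x_n-(n-1)y_{n-1}}a,\qquad\delta_n=z_n-x_n,\qquad\gamma=\frac{\theta-1}a.$$

Then $z_1=x_1$, and (3.1) becomes

$$z_{n+1}=z_n-\gamma\xi_n,\qquad(n+a)x_{n+1}=az_{n+1}+ny_n.\tag{3.4}$$

In particular,

$$x_{n+1}-x_n=\frac an\delta_{n+1}-\xi_n=\frac{a\delta_n-(n+\theta-1)\xi_n}{n+a}.$$

Nonexpansiveness gives

$$\|\xi_{n+1}-\xi_n\|^2\le2\langle\xi_{n+1}-\xi_n,x_{n+1}-x_n\rangle,\qquad\|\xi_n\|^2\le2\langle\xi_n,x_n-p\rangle.\tag{3.5}$$

In the first inequality, pair $\xi_{n+1}$ with the first expression for $x_{n+1}-x_n$, and pair $\xi_n$ with the second. Multiplying by $n(n+a)$, we obtain

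$$n(n+a)\|\xi_{n+1}\|^2-2a(n+a)\langle\xi_{n+1},\delta_{n+1}\rangle\le n(n+2\theta-2-a)\|\xi_n\|^2-2an\langle\xi_n,\delta_n\rangle.$$

Define $c_*=a(a-1)/\gamma$ and

$$\mathcal E_n=(n-1)(n+a-1)\|\xi_n\|^2-2a(n+a-1)\langle\xi_n,\delta_n\rangle+c_*\|z_n-p\|^2.$$

Expand $\|z_{n+1}-p\|^2$ by (3.4). The terms $\langle\xi_n,\delta_n\rangle$ cancel, and (3.5) yields

$$\begin{aligned}\mathcal E_{n+1}-\mathcal E_n&\le-2(a-\theta)n\|\xi_n\|^2+(a-1)\theta\|\xi_n\|^2-2a(a-1)\langle\xi_n,x_n-p\rangle\\&\le-2(a-\theta)\big(n\|\xi_n\|^2+(a-1)\langle\xi_n,x_n-p\rangle\big).\end{aligned}\tag{3.6}$$

Since $\theta<a$, we have $c_*>a^2$. By (3.5) again, there is $c_0=c_0(a,\theta)>0$ such that

$$\begin{aligned}\mathcal E_n&\ge(n+a-1)^2\|\xi_n\|^2-2a(n+a-1)\langle\xi_n,z_n-p\rangle+c_*\|z_n-p\|^2\\&\ge c_0\big(n^2\|\xi_n\|^2+\|z_n-p\|^2\big).\end{aligned}\tag{3.7}$$

Thus $\|\xi_n\|=O(1/n)$, and

$$\sum_nn\|\xi_n\|^2<\infty,\qquad\sum_n\langle\xi_n,x_n-p\rangle<\infty.\tag{3.8}$$

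Let $I_j=[2^j,2^{j+1})$ and $s_j=\sum_{n\in I_j}\|\xi_n\|$. Then $s_j^2\le\sum_{n\in I_j}n\|\xi_n\|^2$, so $\sum s_j^2<\infty$. By (3.4),

$$\delta_{n+1}=\frac n{n+a}\big(\delta_n+(1-\gamma)\xi_n\big).$$

Hence $n\|\delta_n\|\le\sum_{i<n}i\|\xi_i\|$, and

$$\max_{n\in I_j}\|\delta_n\|\le2\sum_{l\le j}2^{l-j}s_l.\tag{3.9}$$

The right side is square summable in $j$.

*Step 3. Strong convergence.* By (3.4), (3.8) and (3.9), Lemma 2.4 applies with $M=I-V$ and $\tau_n=\gamma$. So $x_n\to x^*$ for some $x^*$. Since $\xi_n\to0$, we have $x^*\in Fix(V)=\Omega$. The other limits follow from the continuity of $T_1$, $T_2$ and $V$. ∎

A polynomial map that is inverse-strongly monotone on the whole space is affine. Arbitrary monotone polynomial maps $B$ and $S$ are covered by evaluating them implicitly.

**Corollary 3.1** *Let both problems have monotone polynomial data, and let $\Omega\neq\emptyset$. Choose any $r>0$, and choose $\mu,\theta,a$ as in Theorem 3.1. Replace the first two lines of* (3.1) *by the requirements that $u_n\in C$, $w_n\in K$ and*

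$$\begin{cases}f(u_n,y)+\varphi(y)-\varphi(u_n)+\langle Bu_n,y-u_n\rangle+\frac1r\langle y-u_n,u_n-x_n\rangle\ge0,&y\in C,\\ g(w_n,z)+\psi(z)-\psi(w_n)+\langle Sw_n,z-w_n\rangle+\frac1r\langle z-w_n,w_n-Au_n\rangle\ge0,&z\in K.\end{cases}$$

*Then the conclusions of Theorem 3.1 hold.*

**Proof** Add $\langle Bx,y-x\rangle$ to $f(x,y)$ and replace $B$ by $0$. Do the same with $g$ and $S$. This preserves (P1)–(P3) and $\Omega$. ∎

The argument also applies to reflection methods.

**Corollary 3.2** *For $i=1,2$, let $M_i=F_i+\partial h_i$ be operators on $H$ as in Lemma 2.2, and suppose that $M_1+M_2$ has a zero. Put $J_i=(I+M_i)^{-1}$ and $y_n=(2J_2-I)(2J_1-I)x_n$. Update $x_n$ by the last line of* (3.1), *with $1<\theta<a$. Then $\{x_n\}$ converges strongly, and $\{J_1x_n\}$ converges strongly to a zero of $M_1+M_2$.*

**Proof** The kernel $\Delta_{2J_i-I}$ is $4k_{M_i}$, evaluated at the points $(J_ix,x-J_ix)$. As in (3.3), the map $V=(2J_2-I)(2J_1-I)$ is nonexpansive and $I-V$ has finite type. Also $J_1(Fix(V))=(M_1+M_2)^{-1}(0)$; see [21, Chapter 26]. Now apply Steps 2 and 3. ∎

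For $\theta=1$, the sequence $\{z_n\}$ is constant and (3.4) is Halpern's method. For $\theta>1$ there is no fixed anchor, and the next example shows that an assumption on the data is needed.

**Example 3.1** *For any $1<\theta<a$, algorithm* (3.1) *can fail to converge strongly when $K$ is given by countably many linear inequalities.*

Take $C=H_1=H_2=\ell^2$ and $\mu=1$. Let $K$ be the nonnegative cone, and let $f,g,\varphi,\psi,B,S$ vanish. For each $k\ge k_0$, divide the quarter circle from $e_k$ to $e_{k+1}$ into $4^k$ equal arcs. List the division points in order as $p_1,p_2,\dots$, and put $d_j=p_{j+1}-p_j$ and $d_0=0$. Then

$$\langle d_i,p_{j+1}\rangle\ge0\quad(i\le j),\qquad\sum_j\|d_j-d_{j-1}\|=O(\eta),\quad\text{where }\eta=4^{-k_0}.$$

For numbers $0<\lambda_i\le2^{-i}$, let

$$A_jx=(\lambda_1\langle d_1,x\rangle,\dots,\lambda_j\langle d_j,x\rangle,0,\dots).$$

Run (3.1) with $A_j$ from $x_1=p_1$. Let $z_n^j$ and $\mathcal E_n^j$ be the quantities of Step 2, with $p=p_{j+1}$. The $z_n^j$ are uniformly bounded, by (3.6) and (3.7) with $p=0$. Also $\mathcal E^0_n=0$.

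Start with $N_0=1$. Suppose that $N=N_{j-1}$ satisfies $\langle d_{j-1},z_N^{j-1}\rangle\ge-\eta2^{-j}$. As $\lambda_j\to0$, the first $N$ iterates for $A_j$ tend to those for $A_{j-1}$, and

$$\mathcal E_N^j\to\mathcal E_N^{j-1}-2c_*\langle d_j,z_N^{j-1}\rangle.$$

We can therefore choose $\lambda_j$ so that $\|z_n^j-z_n^{j-1}\|\le\eta2^{-j}$ for $n\le N$, and

$$\mathcal E_N^j\le\mathcal E_N^{j-1}+O\big(\|d_j-d_{j-1}\|+\eta2^{-j}\big).$$

The implied constant depends only on $a$ and $\theta$.

Only $j$ constraints matter for $A_j$, so $z_n^j$ converges to a solution by the proof of Theorem 3.1. Choose $N_j>N$ with $\langle d_j,z^j_{N_j}\rangle\ge-\eta2^{-j-1}$. By (3.6) and (3.7), $\|z_{N_j}^j-p_{j+1}\|^2=O(\eta)$ uniformly in $j$.

For $A=\lim A_j$ we have $\|z_{N_j}-z^j_{N_j}\|\le\eta$. If $k_0$ is large, $\{z_n\}$ thus comes within $1/2$ of every $e_k$ with $k\ge k_0$. Since $x_n-z_n\to0$ by (3.9), the sequence $\{x_n\}$ does not converge strongly. ∎

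We now turn to iterations without inertia. Let $H$ have an orthonormal basis $\{e_k,e_k':k\ge k_0\}$, where $k_0$ is a sufficiently large absolute constant. Put

$$c_k=2^{-k^2},\qquad\epsilon_k=\frac{c_{k+1}}{c_k}=\tfrac12\,4^{-k},\qquad\ell=\sum_kc_ke_k,\qquad C=\{x:\langle\ell,x\rangle\ge0\}.\tag{3.10}$$

In the next two proofs, the constants in $O(\cdot)$ are absolute. A sequence that comes within $0.6$ of every $e_k$ has infinitely many terms at mutual distance at least $\sqrt2-1.2$, so it does not converge strongly.

**Lemma 3.1** *Let $r_n>0$ and $\tau_n\in[0,1]$. Put $\sigma_n=\sum_{i\le n}\tau_ir_i$ and $R_n=\max_{i\le n}r_i$, and suppose that $\sup_n\sigma_n/R_n=\infty$. Then there are a bounded skew-adjoint operator $L$ on $H$ and a point $x_1\in C$ such that the sequence*

$$x_{n+1}=(1-\tau_n)x_n+\tau_n(I+r_nM)^{-1}x_n,\qquad M=L+\partial\iota_C,$$

*does not converge strongly.*

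**Proof** Set $N_{k_0-1}=1$. Choose increasing indices $N_k$ for which $\sigma_{N_k}$ and $\sigma_{N_k}/R_{N_k}$ are so large that $\omega_k=8/(\epsilon_k\sigma_{N_k})$ satisfies

$$\omega_{k+1}\le\epsilon_k^2\omega_k,\qquad\omega_kR_{N_k}\le4^{-k},\qquad\sigma_{N_k}-\sigma_{N_{k-1}}\ge\frac4{\epsilon_k\omega_k}.\tag{3.11}$$

Define $Le_k=-\omega_ke_k'$ and $Le_k'=\omega_ke_k$, and take $x_1=e_{k_0}$. Since $0\in M0$, all iterates lie in the unit ball.

For each $k$ we construct two arcs $z(t)$, $0\le t\le\pi/2$. Each has a speed $\nu\le\omega_k$ and vectors $\zeta(t)\in Mz(t)$ such that

$$\zeta(t)=-\nu\big(z'(t)+O(4^{-k})\big).\tag{3.12}$$

The first arc is $z(t)=\cos t\,e_k+\sin t\,e_k'$, with $\zeta=Lz$ and $\nu=\omega_k$.

The second arc is $z(t)=\cos t\,a_k+\sin t\,b_k$, with $\nu=\epsilon_k\omega_k$, where

$$a_k=\sum_{j\le k}\frac{\omega_kc_j}{\omega_jc_k}e_j'=e_k'+O(4^{-k}),\qquad b_k=e_{k+1}-\epsilon_ke_k.$$

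The estimate for $a_k$ follows from $\omega_k/\omega_j\le(c_k/c_j)^2$. This arc lies on the boundary of $C$, so $Mz(t)$ contains

$$\zeta(t)=Lz(t)-\frac{\omega_k\cos t}{c_k}\ell=-\nu\Big[\cos t\sum_{j>k}\frac{c_j}{c_{k+1}}e_j-\sin t\Big(e_k'-\frac{\omega_{k+1}}\nu e_{k+1}'\Big)\Big].$$

This vector satisfies (3.12).

Write $(I+r_nM)^{-1}x_n=x_n-r_n\xi_n$. For $\zeta\in Mz$, monotonicity gives $\langle\xi_n-\zeta,x_n-z\rangle\ge r_n\langle\xi_n-\zeta,\xi_n\rangle$. Since $\tau_n\le1$, it follows that

$$\|x_{n+1}-(z-\tau_nr_n\zeta)\|^2\le\|x_n-z\|^2+\tau_nr_n^2\|\zeta\|^2.$$

Put $h_n=\tau_nr_n\nu$. For $n\le N_k$ we have $r_n\nu\le4^{-k}$. Hence (3.12) and Taylor's formula give

$$\|x_{n+1}-z(t+h_n)\|^2\le\|x_n-z(t)\|^2+O(4^{-k}h_n).\tag{3.13}$$

Start at an index $s\le N_{k-1}$. Follow the first arc from $t=0$ with increments $h_n$, until the next increment would pass $\pi/2$. Then do the same on the second arc. The steps used satisfy $\sum\tau_nr_n\le\pi/(\epsilon_k\omega_k)$. By (3.11), the procedure ends at an index $s'\le N_k$, and it leaves each arc with $t\ge\pi/2-4^{-k}$. Adding (3.13) and the errors at the endpoints, we get

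$$\|x_{s'}-e_{k+1}\|^2\le\|x_s-e_k\|^2+O(4^{-k}).$$

By induction on $k$, and since $k_0$ is large, $\{x_n\}$ comes within $1/2$ of every $e_k$. ∎

**Theorem 3.2** (Failure without inertia) *Let $\mu>0$, let $\{r_n\}$ be positive and nondecreasing, and let $\alpha_n\in[0,1]$ satisfy $\sum(1-\alpha_n)=\infty$. Then there are an SGMEP on $H_1=H_2=\ell^2$ and a point $x_1\in C$ for which the sequence* (1.3) *does not converge strongly. In this problem $C$ is a half-space, $K=H_2$, $f$ is a bounded skew bilinear form, $\psi$ is a bounded nonnegative quadratic form, and $g,\varphi,B,S$ vanish. Moreover, $\mu\|A\|^2<1$ and $0\in\Omega$.*

**Proof** Take $H_1=H$ and $C$ as in (3.10). Put $\tau_n=1-\alpha_n$ and $\sigma_n=\sum_{i\le n}\tau_ir_i$.

Suppose first that $\sup\sigma_n/r_n=\infty$. Take $f(x,y)=\langle Lx,y\rangle$ with $L$ from Lemma 3.1, let $\psi=0$, and let $A$ be any operator of small norm. Then $T_{2,r}=I$, and (1.3) is the iteration of that lemma.

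Now suppose that $\sigma_n\le br_n$ for all $n$. The indices with $r_n$ in any interval $[R,2R)$ then have total weight $\sum\tau_n\le2b$. Hence, for every $m$,

$$\sum_n\tau_n\Big|\frac{r_n}{r_n+r_m}-\mathbf 1_{\{n\ge m\}}\Big|\le\sum_{n<m}\frac{\tau_nr_n}{r_m}+\sum_{n\ge m}\frac{\tau_nr_m}{r_n}\le5b.\tag{3.14}$$

We shall choose vectors $d_i$, indices $m_i$ and weights $\lambda_i>0$ with $\sum\lambda_i\|d_i\|^2<1$. We then set

$$f=0,\qquad Ax=\big(\sqrt{\lambda_i/\mu}\,\langle d_i,x\rangle\big)_i,\qquad\psi(w)=\frac12\sum_i\frac{w_i^2}{r_{m_i}}.$$

Write $d\otimes d$ for the operator $x\mapsto\langle d,x\rangle d$. For $x_1\in C$, iteration (1.3) becomes

$$x_{n+1}=(1-\tau_n)x_n+\tau_nP_C(x_n-G_nx_n),\qquad G_n=\sum_i\frac{r_n}{r_n+r_{m_i}}\lambda_i\,d_i\otimes d_i.\tag{3.15}$$

By (3.14), the $i$-th term is essentially switched on at time $m_i$. We first construct a model sequence $\{\bar x_n\}$, with $\bar x_1=e_{k_0}$, that satisfies the recursion in (3.15) with other operators $0\le\bar G_n\le I$. It stays in $C$ and in the unit ball. The construction proceeds in stages $k=k_0,k_0+1,\dots$. Within one stage we number the terms locally.

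*The vectors of stage $k$.* Put $\Pi_k=\operatorname{span}\{e_k,e_k'\}$ and $\ell_k=\sum_{j\ge k}c_je_j$. Let $b_k'$ be the unit vector in the direction of $\ell_{k+1}-c_k^{-1}\|\ell_{k+1}\|^2e_k$. Then $b_k'\perp\ell$ and $b_k'=e_{k+1}+O(4^{-k})$.

Divide each of the quarter circles from $e_k$ to $e_k'$ and from $e_k'$ to $b_k'$ into $N=4^k$ equal arcs. Let $p_0,\dots,p_{2N}\in C$ be the division points. We can write

$$p_{i+1}-p_i=d_i+\beta_i\ell_k,\qquad d_i\in\Pi_k,\quad\beta_i\ge0.$$

On the first circle $\beta_i=0$, and on the second $\langle\ell_k,p_i\rangle=0$. In both cases

$$\langle d_i,p_i\rangle=-\delta,\qquad\delta=1-\cos\frac\pi{2N}=O(N^{-2}).$$

The vectors $d_i$ of this stage span $\Pi_k$.

*The model during stage $k$.* Let $Q$ be the sum of all terms $\lambda\,d\otimes d$ from earlier stages. Its range is $\bigoplus_{j<k}\Pi_j$, so $Qp_i=0$. For $i=0,\dots,2N-1$ in turn, let $m_i$ be the current time, and put

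$$Q_i=Q+\lambda_id_i\otimes d_i,\qquad\Phi_i(x)=\langle Q_ix,x\rangle.$$

Use $\bar G_n=Q_i$ until the first time that $\Phi_i(\bar x_n)\le9\Phi_i(p_i)=9\lambda_i\delta^2$. Before that time,

$$\begin{aligned}\|\bar x_{n+1}-p_i\|^2&\le\|\bar x_n-p_i\|^2-\tau_n\Big(\Phi_i(\bar x_n)-2\sqrt{\Phi_i(\bar x_n)\Phi_i(p_i)}\Big)\\&\le\|\bar x_n-p_i\|^2-3\tau_n\lambda_i\delta^2.\end{aligned}$$

So the distance to $p_i$ does not increase, and the steps used have total weight at most $t_i=4/(3\lambda_i\delta^2)$. There are finitely many such steps, because $\sum\tau_n=\infty$.

At the stopping point $x$ we have $|\langle d_i,x\rangle|\le3\delta$ and $\langle Qx,x\rangle\le9\lambda_i\delta^2$. The vector $\ell-\ell_k$ lies in the range of $Q$. Thus, if $\lambda_i$ is small enough, $\beta_i|\langle\ell-\ell_k,x\rangle|\le\delta$. Since $x\in C$, we obtain $\langle p_{i+1}-p_i,x\rangle\ge-4\delta$. That is,

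$$\|x-p_{i+1}\|^2\le\|x-p_i\|^2+8\delta.$$

The total error in stage $k$, including the passage from $b_k'$ to $e_{k+1}$, is $O(4^{-k})$. Hence the model comes within $1/2$ of every $e_k$. In particular, the stages exhaust all times.

*Comparison with* (3.15). Take $x_1=\bar x_1$. By nonexpansiveness,

$$\sup_n\|x_n-\bar x_n\|\le\sum_n\tau_n\|G_n-\bar G_n\|.$$

After time $m_i$, the model omits the $i$-th term only during the later runs of the same stage. By (3.14), this term contributes at most

$$\lambda_i\|d_i\|^2\Big(5b+\sum_{i<j<2N}t_j\Big)$$

to the last sum. In each stage, choose the weights in the reverse order $\lambda_{2N-1},\dots,\lambda_0$. They can be taken so small that the earlier requirements hold and all these contributions, over all stages, add up to less than $0.1$. Then $\{x_n\}$ comes within $0.6$ of every $e_k$. ∎

**Remark** If $\sum(1-\alpha_n)<\infty$, the sequence (1.3) need not approach $\Omega$ at all. This already happens on the real line, with $\psi(w)=w^2$, $C=[0,\infty)$, $K=\mathbb R$, $0<\mu A^2<1$ and the other functions and operators zero.

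For a single equilibrium problem, large parameters can take the place of inertia. The last theorem says exactly when.

**Theorem 3.3** (Exact parameter condition) *For a sequence $\{r_n\}$ of positive numbers, the following statements are equivalent.*

(1) *For every Hilbert space, all monotone polynomial data $(f,\varphi,B,C)$ with $GMEP(f,\varphi,B)\ne\emptyset$, and every starting point $x_1$, the sequence defined by $x_{n+1}\in C$ and*

$$f(x_{n+1},y)+\varphi(y)-\varphi(x_{n+1})+\Big\langle Bx_{n+1}+\frac{x_{n+1}-x_n}{r_n},\,y-x_{n+1}\Big\rangle\ge0,\quad y\in C,\tag{3.16}$$

*converges strongly to a point of $GMEP(f,\varphi,B)$.*

(2) *The same conclusion holds whenever $C$ is a half-space through the origin, $f$ is a bounded skew bilinear form, $\varphi=0$ and $B=0$.*

(3) $\displaystyle\sum_nr_n=\infty$ *and* $\displaystyle\sup_n\frac{r_1+\dots+r_n}{\max\{r_1,\dots,r_n\}}<\infty$.

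**Proof** Clearly (1) implies (2).

Assume (2). The supremum in (3) is finite by Lemma 3.1 with $\tau_n=1$. Next, on $\mathbb R^3$ take

$$L(s,t,w)=(-t,s,0),\qquad f(x,y)=\langle Lx,y\rangle,\qquad C=\{w\ge0\},\qquad x_1=(1,0,0).$$

The iterates remain in the plane $w=0$, where the only solution is the origin. They satisfy $\|x_{n+1}\|^2=\|x_n\|^2/(1+r_n^2)$. Convergence to a solution forces $\sum r_n^2=\infty$, and hence $\sum r_n=\infty$. This proves (3).

Assume (3), and let $b$ be the supremum. Then $\{r_n\}$ is unbounded. The operator $M=F+B+\partial h$ is maximal monotone, and it has finite type by Lemma 2.2. Iteration (3.16) says that

$$\xi_n=\frac{x_n-x_{n+1}}{r_n}\in Mx_{n+1}.$$

For $p\in M^{-1}(0)$,

$$\|x_n-p\|^2-\|x_{n+1}-p\|^2=r_n^2\|\xi_n\|^2+2r_n\langle\xi_n,x_{n+1}-p\rangle.\tag{3.17}$$

Both terms on the right are nonnegative, so both are summable. Monotonicity also gives $\langle\xi_n-\xi_{n+1},\xi_{n+1}\rangle\ge0$. Thus $\|\xi_n\|$ is nonincreasing.

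Let $n_0=1$, and let $n_{j+1}$ be the least index $n$ with $r_n\ge2r_{n_j}$. We apply Lemma 2.4 with $z_n=x_n$, $\tau_n=r_n$ and the graph points $(x_{n+1},\xi_n)$. By the definition of $b$,

$$r_{n_j}\le W_j\le2br_{n_j}.$$

Therefore $W_i\le2b\,2^{i-j}W_j$ for $i\le j$, and

$$\rho_j\le2W_j\|\xi_{n_j}\|\le4br_{n_j}\|\xi_{n_j}\|.$$

By (3.17), all assumptions of Lemma 2.4 hold. So $\{x_n\}$ converges strongly. Since $\xi_{n_j}\to0$ and the graph of $M$ is closed, the limit is a zero of $M$. This proves (1). ∎

**Corollary 3.3** *For solvable problems with monotone polynomial data, iteration* (3.16) *converges strongly to a solution whenever $\liminf r_{n+1}/r_n>1$. If $\{r_n\}$ is nondecreasing and $r_{n+1}/r_n\to1$, strong convergence fails for some skew bilinear problem on a half-space.*

**Proof** In the first case, condition (3) of Theorem 3.3 holds. In the second case, $(r_1+\dots+r_n)/r_n\to\infty$, and Lemma 3.1 applies. ∎
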